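# Kernel Ellipsoidal Trimming and Nested Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel ellipsoidal trimming cleans a dataset by fitting the Minimum Volume Covering Ellipsoid (MVCE) in a feature space, deleting boundary points and refitting. Its large-sample behaviour over many rounds is studied in any fixed dimension. Every distribution with a density and a finite logarithmic moment is shown to be a mixture of equilibrium measures of nested sets, in an essentially unique way. Suppose that a polynomial kernel is used, that the number of features tends to infinity more slowly than the sample size, and that boundary points are selected for deletion by their design weights or by pivoting. Then trimming removes the components of this mixture in order. The limit defines an affine invariant data depth that determines the distribution and is explicit for Gaussian data. If all boundary points are deleted, the same limit is an asymptotic upper bound for the distribution of the survivors. For compactly supported data, the results on survivors extend to the spectrally truncated Gaussian kernel of any fixed width, with near-optimal weights.

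*Key words:* minimum volume covering ellipsoid, kernel methods, outlier detection, data depth, equilibrium measure

## 1 Introduction

A novelty detector is trained on observations that are meant to be normal, but training data often contain outliers. Titterington (1978) proposed deleting the points on the boundary of the MVCE and refitting, as often as necessary. Dolia et al. (2007) carried this ellipsoidal trimming into kernel-defined feature spaces, where the fitted region can be nonconvex or disconnected, and used it in condition monitoring. Their theory bounds the false alarm probability of one ellipsoid. It leaves open which observations trimming removes and what the trimmed detector estimates.

For convex hull peeling, the corresponding question was answered by Calder and Smart (2020). For polynomial features, earlier work concerns a single fit. Optimal designs on a fixed compact set converge to its equilibrium measure as the degree grows (Bloom et al., 2010; Berman et al., 2011), and the Mahalanobis distance with uniform weights estimates the support (Lasserre and Pauwels, 2019; Vu et al., 2022). These results cannot simply be iterated. The survivors depend on all previous fits, deletion can perforate the data cloud on small scales, and a few stray points can attract much of the design weight.

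In this paper we obtain a continuum limit for repeated kernel trimming. We prove that a distribution $P$ on $\mathbb R^p$ with a density and a finite logarithmic moment has an essentially unique decomposition

$$P=\int_0^1\omega_t\,dt, \tag{1}$$

in which the $\omega_t$ are equilibrium measures of shrinking sets. Consider a polynomial kernel with $m$ features and a sample of size $n$, where $m\to\infty$ and $n/m\to\infty$. If boundary points are deleted according to their weights, or selected by pivoting, then the first fraction $t$ of deletions removes the measure $\int_0^t\omega_s\,ds$ in the limit. The level $T(x)$ at which $x$ leaves the shrinking sets is an affine invariant depth. Unlike halfspace depth (Nagy, 2021), it determines $P$. For Gaussian data it is a $\chi^2_{p+1}$ tail probability of the squared Mahalanobis distance.

Dolia et al. delete every boundary point. For that rule we prove a one-sided result: asymptotically, it has removed at least as much of every region after the same number of rounds. We do not identify its exact limit.

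For $p=1$, representations of the form (1) are known from logarithmic potential theory (Rakhmanov, 1996; Buyarov and Rakhmanov, 1999; Beckermann and Kuijlaars, 2001). They use the fact that potentials can be added. For $p\ge2$ the relation between a measure and its potential is nonlinear, and to our knowledge (1) is new. Deletion guided by the weights of the MVCE appears in an algorithm of Gao et al. (2025), and pivoting is the usual way of extracting approximate Fekete points (Bos et al., 2010). Our use of determinants follows the variational method of Berman and Boucksom (2010).

Section 2 collects the potential theory that we need, and Section 3 proves a comparison theorem that gives uniqueness in (1). Existence and the convergence of trimming are proved together in Section 4. Examples and conclusions follow in Sections 5 and 6. A determinant bound for the Gaussian kernel is proved in the Appendix.

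## 2 Green functions and energy

In this section we fix notation and quote three known theorems.

Put $\ell(z)=\frac12\log(1+\|z\|^2)$ for $z\in\mathbb C^p$. Let $\mathcal L$ be the class of plurisubharmonic functions $w\not\equiv-\infty$ with $\sup(w-\ell)<\infty$, with the topology of $L^1_{\rm loc}(\mathbb C^p)$. An example is $(2k)^{-1}\log\sum_i|q_i|^2$, where the $q_i$ are finitely many nonzero polynomials of degree at most $k$. A set is *pluripolar* if some $w\in\mathcal L$ equals $-\infty$ on it. Let $\mathcal C$ consist of those $w\in\mathcal L$ for which $w-\ell$ extends continuously to complex projective space. It is separable for the uniform distance.

The Monge–Ampère measure ${\rm MA}(w)=(dd^cw)^p$ is normalized so that ${\rm MA}(\ell)$ has mass one. With $w_0=\log\max(1,|z_1|,\dots,|z_p|)$, the *energy* is

$$\mathcal E(w)=\frac1{p+1}\sum_{j=0}^p\int(w-w_0)\,(dd^cw)^j\wedge(dd^cw_0)^{p-j}$$

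when $w-\ell$ is bounded. It extends to a nondecreasing functional $\mathcal L\to[-\infty,\infty)$ that is continuous along decreasing sequences and satisfies $\mathcal E(w+c)=\mathcal E(w)+c$. Write $\mathcal L^1=\{w\in\mathcal L:\mathcal E(w)>-\infty\}$.

Part (ii) of the next theorem follows from Theorem 1.4 of Vu (2018). For the other parts see Guedj and Zeriahi (2017), Berman et al. (2013) and Darvas (2019).

**Theorem 1.**

(i) *The sets $\{w\in\mathcal L:|\sup(w-\ell)|\le C\}$ are compact. If $w_k\to w$ in $\mathcal L$ and $\psi\in\mathcal C$, then $\sup(w_k-\psi)\to\sup(w-\psi)$. Every member of $\mathcal L$ is a decreasing limit of members of $\mathcal C$.*

(ii) *Restriction to $\mathbb R^p$ maps $\mathcal L$ continuously into $L^1_{\rm loc}(\mathbb R^p)$. In particular, pluripolar sets meet $\mathbb R^p$ in Lebesgue null sets.*

(iii) *If a family in $\mathcal L$ is bounded above by $\ell+C$, then the upper semicontinuous regularization of its supremum belongs to $\mathcal L$. Outside a pluripolar set it equals the supremum of a countable subfamily.*

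(iv) *For $w\in\mathcal L^1$, ${\rm MA}(w)$ is a probability measure on $\mathbb C^p$ that vanishes on pluripolar sets, and ${\rm MA}$ is weakly continuous along monotone sequences converging in $\mathcal L^1$. Every pluripolar set lies in $\{w=-\infty\}$ for some $w\in\mathcal L^1$.*

(v) *Let $w\in\mathcal L^1$ and $w'\in\mathcal L$. If $w'\le w$ almost everywhere for ${\rm MA}(w)$, then $w'\le w$ everywhere.*

(vi) *If $w\le w'$ in $\mathcal L^1$, then ${\rm MA}(w')\ge 1_{\{w=w'\}}{\rm MA}(w)$. Moreover $\mathcal E(w)<\mathcal E(w')$ unless $w=w'$.*

Let $\phi(z)$ be the vector of the $m=\binom{k+p}{p}$ monomials of degree at most $k$. For a set $I$ of $m$ points, write ${\rm vdm}(I)=|\det(\phi(z))_{z\in I}|$, and put

$$\delta_k(\psi)=\frac1{km}\log\ \sup_{I\subset\mathbb C^p}\ {\rm vdm}(I)\,e^{-k\sum_{z\in I}\psi(z)}. \tag{2}$$

**Theorem 2 (Berman and Boucksom, 2010).** *For every $\psi\in\mathcal C$, $\delta_k(\psi)\to-\mathcal E(\psi)$ as $k\to\infty$.*

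**Theorem 3 (Berman et al., 2013).** *Let $\nu$ be a probability measure on $\mathbb C^p$ for which all members of $\mathcal L^1$ are integrable. If $V\in\mathcal L^1$ maximizes $\mathcal E(w)-\int w\,d\nu$ over $\mathcal L^1$, then $\nu={\rm MA}(V)$.*

We call $V\in\mathcal L^1$ a *Green function* if $V\ge0$ and ${\rm MA}(V)$ is carried by $\{V=0\}$. By Theorem 1(v), $V$ is then the largest member of $\mathcal L$ that is nonpositive on this set, and ${\rm MA}(V)$ is called the *equilibrium measure* of the set.

We also use an envelope of the kind studied by Guedj et al. (2019). If $\mu\ne0$ is a measure on $\mathbb R^p$ with a density, then

$$\{w\in\mathcal L:\ w\le0\quad\mu\text{-a.e.}\}\quad\text{has a largest element }V[\mu]\ge0. \tag{3}$$

Indeed, suppose that $c_i=\sup(w_i-\ell)\to\infty$ within this family. A subsequence of $w_i-c_i$ would converge in $L^1_{\rm loc}(\mathbb R^p)$ while tending to $-\infty$ on a set of positive measure, which is impossible. Parts (ii) and (iii) of Theorem 1 now give (3).

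## 3 Decomposing a distribution into layers

In this section we give (1) a precise meaning and show that such decompositions are ordered in the same way as the measures they represent.

### 3.1 Layerings and depth

**Definition 4.** *A layering of length $a$ is a nondecreasing family $(V_t)_{0<t<a}$ of nonnegative members of $\mathcal L^1$, almost all of which are Green functions. Its total measure is $\int_0^a{\rm MA}(V_t)\,dt$. Its depth is*

$$T(z)=\sup\{t:V_t(z)=0\},\qquad \sup\emptyset=0.$$

For any nondecreasing family in $\mathcal L^1$, call $t$ *regular* if $s\mapsto\mathcal E(V_s)$ is continuous at $t$. All but countably many $t$ are regular. At a regular $t$, both one-sided limits of the family in $\mathcal L$ have the same energy as $V_t$, so they equal $V_t$ by Theorem 1(vi). In particular,

$$V_t=\sup_{r<t}V_r\quad\text{outside a pluripolar set}. \tag{4}$$

It also follows that $t\mapsto{\rm MA}(V_t)$ is weakly continuous at regular points, so the total measure is well defined.

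### 3.2 Comparison of layerings

**Theorem 5.** *Let $(V_t)_{0<t<a}$ and $(V'_t)_{0<t<a'}$ be layerings with total measures $P\le P'$. Then $V'_r\le V_t$ whenever $0<r<t<a$, and hence $T\le T'$. Moreover, for $0<t<a$,*

$$\int_0^t{\rm MA}(V_s)\,ds\ \ge\ \int_0^t{\rm MA}(V'_s)\,ds\quad\text{on the set }\{V_t=0\}. \tag{5}$$

**Proof:** Write $\nu_s={\rm MA}(V_s)$ and $\nu'_s={\rm MA}(V'_s)$. For almost every $s$, these measures are carried by $\{T\ge s\}$ and $\{T'\ge s\}$, respectively.

Suppose first that $\lambda P\le P'$ for some $\lambda>1$, so that $a<a'$. Let $D=\{T>T'\}$. Take $s<a$ such that $V_s$ and $V'_s$ are Green functions and $s$ is regular for $V'$, and put $H=\max(V_s,V'_s)$.

On $D\cap\{T'\ge s\}$ we have $T>s$, so $V_s=0$ and $H=V'_s$. On $D^c\cap\{T\ge s\}$ we have $T'\ge s$, so (4) gives $V'_s=0$ and $H=V_s$ outside a pluripolar set. Two applications of Theorem 1(vi) yield

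$$1={\rm MA}(H)(D)+{\rm MA}(H)(D^c)\ \ge\ \nu'_s(D)+\nu_s(D^c).$$

Thus $\nu'_s(D)\le\nu_s(D)$ for almost every $s<a$. For almost every $s\ge a$ we have $\nu'_s(D)=0$, because $T'<a$ on $D$. Integration gives

$$\lambda P(D)\le P'(D)\le P(D),$$

so $P(D)=0$.

Consequently, for almost every $s<a$, we have $T'\ge T\ge s$ almost everywhere for $\nu_s$. For $r<s$ this gives $V'_r=0$ almost everywhere for $\nu_s$, and Theorem 1(v) gives $V'_r\le V_s$. Monotonicity extends this to $V'_r\le V_t$ for all $r<t<a$.

In the general case, apply this result to $(V'_{s/\lambda})_{0<s<\lambda a'}$, whose total measure is $\lambda P'$, and let $\lambda\downarrow1$.

Finally, (4) now gives $V'_s\le V_s$ for almost every $s<a$. If also $s<t$, both functions vanish on $\{V_t=0\}$, and Theorem 1(vi) gives (5). $\square$

In particular, two layerings with the same total measure agree at all common regular points and have the same depth.

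## 4 Repeated trimming in feature space

In this section we define the trimming rules, derive an inequality satisfied by the deleted points, and use it to identify the limit.

### 4.1 Three trimming rules

Let $x_1,x_2,\dots$ be independent observations from a distribution $P$ on $\mathbb R^p$. Throughout this section $p$ is fixed, $n=n_k$, and

$$P\text{ has a density},\qquad\int\ell\,dP<\infty,\qquad k\to\infty,\qquad n/m\to\infty. \tag{6}$$

The last condition says that the number of rounds grows. It includes the range $m=O(\sqrt n)$ used by Dolia et al. (2007).

For the kernel $(c+x'z)^k$ with $c>0$ we may use the features $\phi$, since the MVCE is equivariant under linear changes of features. Given probability weights $\alpha$ on a set $S$ of at least $m$ observations, put

$$M(\alpha)=\sum_{x\in S}\alpha_x\phi(x)\phi(x)',\qquad d(z,\alpha)=\phi(z)^*M(\alpha)^{-1}\phi(z).$$

Let $\alpha^*$ be a measurably chosen maximizer of $\det M(\alpha)$. Almost surely, any $m$ of the feature vectors are linearly independent, so the maximum is positive. The MVCE with optimal centre is given by $d(x,\alpha^*)\le m$, and $\alpha^*$ is carried by its boundary (Kiefer and Wolfowitz, 1960; Titterington, 1978). Here $d$ is one plus the centred squared Mahalanobis distance. The *leverages* $h_x=\alpha_xd(x,\alpha)$ lie in $[0,1]$ and sum to $m$. At the optimum, $h_x=m\alpha_x^*$.

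---

**Algorithm 1** Repeated kernel trimming

**Initialization:** Set $S_0=\{x_1,\dots,x_n\}$.

**while** $|S_j|\ge m$, for $j=0,1,\dots$, **do**

1. Compute $\alpha^*$ on $S_j$. Set $M_j=M(\alpha^*)$ and $d_j=d(\cdot,\alpha^*)$.
2. Choose a set $R_j$ of boundary points by one of the following rules, fixed in advance.
   - *Full rule:* take all boundary points.
   - *Weighted rule:* take each $x$ independently with probability $m\alpha^*_x$.
   - *Pivoted rule:* take $m$ boundary points in succession, each maximizing the distance of $M_j^{-1/2}\phi(x)$ from the span of the vectors already chosen. Break ties by index.
3. Set $S_{j+1}=S_j\setminus R_j$.

**end while**

---

Let $N$ be the number of rounds, and set $S_j=\emptyset$ for $j>N$. With $j(t)=\lfloor tn/m\rfloor$, define the measure of the survivors and the empirical depth by

$$\hat\mu_t(B)=\frac{|S_{j(t)}\cap B|}{n},\qquad \hat T(x)=\frac mn\min\{j:\ j=N\text{ or }d_j(x)>e^{2k\gamma_k}\}.$$

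The threshold $e^{2k\gamma_k}$ plays the part of the rescaling parameter of Dolia et al. We measure the size of the MVCE by

$$\Lambda(S)=\frac1{2km}\max_\alpha\log\det M(\alpha),$$

which cannot increase when points are deleted.

**Lemma 6.** *Assume (6). For each rule there are sets $R'_j\subseteq R_j$, equal to $R_j$ for the weighted and pivoted rules, such that for every $\psi\in\mathcal C$, uniformly in $0\le a\le b\le N$,*

$$\sum_{a\le j<b}|R'_j|=m(b-a)+o_P(n), \tag{7}$$

$$\sum_{a\le j<b}\ \sum_{x\in R'_j}\psi(x)\ \ge\ m\sum_{a\le j<b}\{\Lambda(S_j)+\mathcal E(\psi)\}-o_P(n). \tag{8}$$

**Proof:** For the full and pivoted rules, let $R'_j$ be the pivoted set, so that (7) is exact. The vectors $y_x=M_j^{-1/2}\phi(x)$ satisfy $\sum\alpha^*_xy_xy_x'=I$. Their $\alpha^*$-mean squared distance from any proper subspace is therefore at least one. Hence ${\rm vdm}(R'_j)^2\ge\det M_j$, and (2) gives

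$$\sum_{x\in R'_j}\psi(x)\ge m\{\Lambda(S_j)-\delta_k(\psi)\}.$$

Since $mN\le n$, Theorem 2 gives (8).

For the weighted rule, the Cauchy–Binet formula shows that the numbers ${\rm vdm}(I)^2\prod_{x\in I}\alpha_x/\det M(\alpha)$ form a probability distribution on sets $I$ of size $m$. Differentiating that formula in $\alpha_x$ shows that its inclusion probabilities are the $h_x$. Jensen's inequality therefore gives

$$\det M(\alpha)\ e^{-2k\sum_xh_x\psi(x)}\ \le\ \det\sum_x\alpha_xe^{-2k\psi(x)}\phi(x)\phi(x)'. \tag{9}$$

This argument applies to any vector of $m$ features. By Cauchy–Binet again, the right side of (9) is at most $e^{2km\delta_k(\psi)}$. Thus

$$\sum_{x\in S_j}h_x\psi(x)\ge m\{\Lambda(S_j)-\delta_k(\psi)\}. \tag{10}$$

Each round deletes $m$ points in conditional expectation, so $\mathbb EN\le n/m$. Given the sample, and for $g=1$ or $g=\psi$,

$$\sum_{j<\min(b,N)}\ \sum_{x\in S_j}\big(1_{\{x\in R'_j\}}-h_x\big)g(x)$$

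is a martingale in $b$. No point is deleted twice, so its variance is at most $\sum_{i\le n}g(x_i)^2$. This is $o(n^2)$ almost surely, because $g$ is $P$-integrable. Doob's inequality gives (7), and with (10) and Theorem 2 it gives (8). $\square$

### 4.2 The limit for the polynomial kernel

**Theorem 7.** *Assume (6).*

(i) *$P$ is the total measure of a layering $(V_t)_{0<t<1}$, which is unique apart from countably many values of $t$.*

*Let $T$ be its depth and put $\mu_t=\int_t^1{\rm MA}(V_s)\,ds$, with $\mu_t=0$ for $t\ge1$. The following limits hold in probability.*

(ii) *For the weighted and pivoted rules and every Borel set $B\subseteq\mathbb R^p$,*

$$\sup_{t\ge0}|\hat\mu_t(B)-\mu_t(B)|\to0.$$

(iii) *For the same two rules and every regular $t\in(0,1)$,*

$$\frac1{2k}\log d_{j(t)}\to V_t\ \text{ in }L^1_{\rm loc}(\mathbb R^p),\qquad\Lambda(S_{j(t)})\to-\mathcal E(V_t).$$

*If $\gamma_k\downarrow0$ sufficiently slowly, then $\hat T\to T$ in $L^1_{\rm loc}(\mathbb R^p)$.*

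(iv) *For the full rule and every Borel set $B\subseteq\mathbb R^p$,*

$$\sup_{t\ge0}\{\hat\mu_t(B)-\mu_t(B)\}_+\to0.$$

*In addition, $\hat\mu_t(\mathbb R^p)\ge1-2^pt$ almost surely.*

**Proof:** We show that every subsequential limit of the trimming process yields a layering, and then apply Theorem 5.

*Step 1: extraction of limits.* Let $P_n$ be the empirical distribution. The sets $\{q\le0\}$ with $\deg q\le2k$ have Vapnik–Chervonenkis dimension at most $\binom{2k+p}p\le2^pm$. Intersecting them with a fixed set $Q$ does not increase this dimension. Hence (Devroye and Lugosi, 2001)

$$\mathbb E\sup_{\deg q\le2k}\big|(P_n-P)(\{q\le0\}\cap Q)\big|\le C\sqrt{2^pm/n}\to0. \tag{11}$$

Every subsequence has a further subsequence along which, almost surely:

- the suprema in (11) tend to zero for $Q=\mathbb R^p$ and all open rational boxes $Q$;
- the errors in (7) and (8) are $o(n)$ for a countable dense set of $\psi\in\mathcal C$, and hence for all $\psi\in\mathcal C$;
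- $P_n\to P$ weakly and $\int\ell\,dP_n\to\int\ell\,dP$.

Fix such an outcome. It is enough to identify limits along further subsequences, and we pass to these without changing notation.

Let $\hat\pi$ put mass $1/n$ at $(x,jm/n)$ for each $j<N$ and $x\in R'_j$. Its spatial marginal and all the $\hat\mu_t$ are bounded by $P_n$. These measures are therefore tight, and $\ell$ is uniformly integrable for them. By (7), monotonicity in $t$ and Helly's selection theorem, we may assume that

$$Nm/n\to a\le1,\qquad\hat\pi\to\pi,\qquad\hat\mu_t\to\tilde\mu_t\quad\text{for every }t.$$

By (7), the time marginal of $\pi$ is Lebesgue measure on $[0,a]$. Thus $\pi=\nu_s(dx)\,ds$ for probability measures $\nu_s$ on $\mathbb R^p$. Counting the points deleted before and after time $t$ gives

$$\int_t^a\nu_s\,ds\ \le\ \tilde\mu_t\ \le\ P-\int_0^t\nu_s\,ds\qquad(0\le t\le a), \tag{12}$$

and $\tilde\mu_t=0$ for $t>a$. For $t<a$, the measure $\tilde\mu_t$ is nonzero and has a density. We can therefore define $U_t=V[\tilde\mu_t]$ by (3). This family is nondecreasing.

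*Step 2: the ellipsoid of the survivors is large.* Fix $0<t<a$ and put

$$v_k=\frac1{2k}\log d_{j(t)}\in\mathcal L,\qquad A_k=\{x\in\mathbb R^p:d_{j(t)}(x)\le m\}.$$

We have $v_k\ge0$, since one feature is constant, and $v_k\le(\log m)/(2k)=o(1)$ on $A_k$. The set $A_k$ contains all survivors, so (11) gives

$$\tilde\mu_t(Q)\le\liminf_kP(A_k\cap Q) \tag{13}$$

for the sets $Q$ of Step 1.

If $\sup(v_k-\ell)$ tended to infinity along a subsequence, Theorem 1(i) and (ii) would give a subsequence on which $v_k\to\infty$ in $P$-measure. This contradicts (13) with $Q=\mathbb R^p$. Hence $(v_k)$ is relatively compact in $\mathcal L$.

Consider a subsequence with $v_k\to v$. By Theorem 1(ii), $P(A_k\cap\{v>0\})\to0$. Then (13) implies $\tilde\mu_t\le1_{\{v=0\}}P$, and so

$$v\le U_t. \tag{14}$$

Hadamard's inequality gives ${\rm vdm}(I)^2\le\det M_{j(t)}\prod_{z\in I}e^{2kv_k(z)}$ for every set $I$ of $m$ points. Thus

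$$\delta_k(\psi)\le\Lambda(S_{j(t)})+\sup(v_k-\psi).$$

Apply Theorems 1(i) and 2 with $\psi\in\mathcal C$ and $\psi\ge v$, and then let $\psi\downarrow v$. We obtain

$$\liminf_k\Lambda(S_{j(t)})\ \ge\ -\mathcal E(v)\ \ge\ -\mathcal E(U_t). \tag{15}$$

*Step 3: the deleted points follow an equilibrium measure.* Let $0<r<t<a$ and $\psi\in\mathcal C$. Apply (8) between rounds $j(r)$ and $j(t)$. Monotonicity of $\Lambda(S_j)$ and uniform integrability give

$$\limsup_k\Lambda(S_{j(t)})+\mathcal E(\psi)\ \le\ \frac1{t-r}\int_r^t\!\!\int\psi\,d\nu_s\,ds. \tag{16}$$

The right side is finite, so (15) shows that $U_t\in\mathcal L^1$.

Combine (15) and (16), and let $r\uparrow t$. By Lebesgue's differentiation theorem, for almost every $t$ we have $\int\ell\,d\nu_t<\infty$ and

$$\mathcal E(w)-\int w\,d\nu_t\ \le\ \mathcal E(U_t) \tag{17}$$

for all $w$ in a countable dense subset of $\mathcal C$. Uniform approximation extends (17) to $\mathcal C$, and decreasing approximation extends it to $\mathcal L^1$. In particular, every member of $\mathcal L^1$ is $\nu_t$-integrable. By Theorem 1(iv), $\nu_t$ vanishes on pluripolar sets.

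For each rational $r\in(0,a)$, (12) gives

$$\int_r^a\nu_s(\{U_r>0\})\,ds\le\tilde\mu_r(\{U_r>0\})=0.$$

So, for almost every $t$, the measure $\nu_t$ is carried by $\{\sup_{r<t}U_r=0\}$. By (4) it is carried by $\{U_t=0\}$. Equality therefore holds in (17) at $w=U_t$, and Theorem 3 gives

$$\nu_t={\rm MA}(U_t)\quad\text{for almost every }t<a.$$

Thus $(U_t)$ is a layering, and by (12) its total measure is at most $P$.

*Step 4: proof of (i) and (ii).* If $R'_j=R_j$, then (7) gives $a=1$, since fewer than $m$ points remain at the end. Comparing total masses forces equality throughout (12). Hence $(U_t)$ has total measure $P$. This proves existence in (i). Theorem 5 gives uniqueness, and so $\tilde\mu_t=\mu_t$.

We have proved weak convergence for each $t$. To pass to a Borel set $B$, choose a bounded continuous $g$ close to $1_B$ in $L^1(P)$, and use

$$\int|1_B-g|\,d\hat\mu_t\le\int|1_B-g|\,dP_n\to\int|1_B-g|\,dP.$$

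The convergence is uniform in $t$ because $\hat\mu_t(B)$ is nonincreasing, while $\mu_t(B)$ is continuous and vanishes for $t\ge1$.

*Step 5: proof of (iii).* Let $t$ be regular for $(V_s)$. Since $(U_s)$ and $(V_s)$ are monotone and agree outside a countable set, $t$ is regular for $(U_s)$ and $U_t=V_t$.

Let $\psi\downarrow U_r$ in (16). The right side tends to zero by (12). For any limit point $v$ of $(v_k)$, we obtain along the corresponding subsequence

$$-\mathcal E(U_t)\le-\mathcal E(v)\le\liminf_k\Lambda(S_{j(t)})\le\limsup_k\Lambda(S_{j(t)})\le-\mathcal E(U_r).$$

Letting $r\uparrow t$ identifies the limit of $\Lambda$ and gives $\mathcal E(v)=\mathcal E(U_t)$. By (14) and Theorem 1(vi), $v=V_t$. Theorem 1(ii) gives convergence on $\mathbb R^p$.

For the depth, note that $M_{j'}\preceq mM_j$ when $j\le j'<N$, since $\phi(x)\phi(x)'\preceq mM_j$ on $S_j$. Thus $d_j\le m\,d_{j'}$. Fix a bounded box and a regular $t$.

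On $\{T>t\}$ we have $V_t=0$. If $\gamma_k\downarrow0$ slowly enough, then $m\,d_{j(t)}\le e^{2k\gamma_k}$ on this set, outside a subset of the box whose measure tends to zero in probability. There $\hat T\ge t$.

On $\{T<t\}$ we have $V_t>0$, so $\hat T\le t$ outside a similarly negligible set. A diagonal choice of $\gamma_k$ works for countably many boxes and a countable dense set of regular $t$. Since $0\le\hat T\le Nm/n\to1$, this proves (iii).

*Step 6: proof of (iv).* Apply (5) to $(U_s)$ and $(V_s)$. For $0<t<a$, the measure $\tilde\mu_t$ is carried by $\{U_t=0\}$, and on that set

$$\tilde\mu_t\le P-\int_0^t{\rm MA}(U_s)\,ds\le P-\int_0^t{\rm MA}(V_s)\,ds=\mu_t.$$

The inequality $\tilde\mu_t\le\mu_t$ is trivial for $t=0$ and $t>a$. At $t=a>0$ it follows from monotonicity of $\tilde\mu_t$ and continuity of $\mu_t$. Borel sets and uniformity in $t$ are handled as in Step 4.

Finally, the boundary points are zeros of the nonzero polynomial $m-d_j$, of degree at most $2k$. Almost surely, no such polynomial vanishes at $\binom{2k+p}p$ observations. Each round therefore deletes at most $2^pm$ points. $\square$

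### 4.3 The limit for the Gaussian kernel

Now let $\kappa(x,z)=\exp(-\|x-z\|^2/(2\rho^2))$, with $\rho>0$ fixed. As in Dolia et al. (2007), we project onto the leading principal components of the weighted, centred features. We retain $m-1$ components, with $m$ as before.

Let $J(\alpha)$ be the product of their variances and $d_c(x,\alpha)$ the resulting squared Mahalanobis distance. The leverages $h_x=\alpha_x\{1+d_c(x,\alpha)\}$ again lie in $[0,1]$ and sum to $m$. In each round we allow any weights on $S_j$ such that

$$J(\alpha)\ge e^{-\epsilon_kkm}\max_\beta J(\beta), \tag{18}$$

where $\epsilon_k\to0$ is a fixed sequence. Exact maximizers qualify. If $\log n=o(k)$, so do all weights whose value of $J$ is at least that of uniform weights, since every weighted covariance is at most $n$ times the uniform one.

**Theorem 8.** *Assume (6), let $P$ have compact support, and trim using the Gaussian kernel with weights satisfying (18).*

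(i) *If each $x$ is deleted independently with probability $h_x$, then $\sup_t|\hat\mu_t(B)-\mu_t(B)|\to0$ in probability for every Borel set $B$.*

(ii) *If all points of positive weight are deleted, possibly with others, then $\sup_t\{\hat\mu_t(B)-\mu_t(B)\}_+\to0$ in probability for every Borel set $B$.*

**Proof:** Layerings are transported by invertible affine maps, so we may take $\rho=1$. Let $R'_j$ contain each $x$ independently with probability $h_x$. In case (i) take $R'_j=R_j$. In case (ii) we automatically have $R'_j\subseteq R_j$.

Lemma 11 in the Appendix gives (10) up to a uniform error $o(m)$, with $\Lambda$ still defined by polynomial features. The martingale argument of Lemma 6 then gives (7) and (8). These are the only properties of the deletion rule used in Steps 1–4 and in the comparison in Step 6. $\square$

At an exact maximizer of $J$, the weights are optimal for the retained subspace, so points of positive weight lie on the boundary. Part (ii) therefore covers deletion of the whole boundary in that case. The limit $\mu_t$ does not depend on $\rho$.

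## 5 Examples

In this section we compute the limit for a class of elliptical distributions and examine contaminated data.

### 5.1 Elliptical distributions

The real unit ball has a continuous Green function that vanishes exactly on the ball. Its equilibrium measure has density

$$\omega(x)=\frac{c_p}{\sqrt{1-\|x\|^2}},\qquad c_p=\frac{\Gamma((p+1)/2)}{\pi^{(p+1)/2}} \tag{19}$$

(Bedford and Taylor, 1986). This is the law of the first $p$ coordinates of a uniform point on the unit sphere in $\mathbb R^{p+1}$.

**Theorem 9.** *Let $Y$ be spherically symmetric in $\mathbb R^{p+1}$, with $\Pr(Y=0)=0$ and $\mathbb E\log(1+\|Y\|)<\infty$. Let $P$ be the law of $c+A(Y_1,\dots,Y_p)'$, where $A$ is invertible. Then, for $x\in\mathbb R^p$,*

$$T(x)=\Pr\big(\|Y\|\ge\|A^{-1}(x-c)\|\big).$$

**Proof:** We may take $c=0$ and $A=I$. Put $r(t)=\max\{r:\Pr(\|Y\|\ge r)\ge t\}$, and let $V_t$ be the Green function of the ball of radius $r(t)$. This is a layering. Conditioning on $\|Y\|$ and using (19) shows that its total measure is $P$. Its depth is the stated function, and Theorem 5 gives uniqueness. $\square$

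For $P=N(c,\Sigma)$ this gives

$$T(x)=\Pr\big\{\chi^2_{p+1}\ge(x-c)'\Sigma^{-1}(x-c)\big\}.$$

Weighted or pivoted trimming with a polynomial kernel of growing degree thus recovers the Mahalanobis contours. For the uniform distribution on the unit ball, $T(x)=\Pr(W\ge\|x\|^2)$, where $W$ has the ${\rm Beta}((p+1)/2,1/2)$ distribution. When $p=1$ this is $\sqrt{1-x^2}$, which agrees with the free boundary found by Rakhmanov (1996).

### 5.2 Contaminated data

**Theorem 10.** *Let $P$ and $P'$ be distributions with densities and finite logarithmic moments.*

(i) *The depth $T$ is affine invariant, and its restriction to $\mathbb R^p$ determines $P$.*

(ii) *If $P\ge cP'$ for some $c>0$, then $T\ge cT'$.*

(iii) *For every $t$, $\|\mu_t-\mu'_t\|\le\|P-P'\|$ in total variation norm.*

(iv) *If $P$ is carried by the unit ball and has density $f$, then $T\le f/\omega\le f/c_p$ almost everywhere in the ball.*

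**Proof:** (i) Invariance follows from uniqueness. By (4) and Theorem 1(v), for almost every $t$, $V_t$ is the largest member of $\mathcal L$ that is nonpositive on $\mathbb R^p\cap\{T\ge t\}$ outside a pluripolar set. Thus $T$ determines the total measure.

(ii) The layering of $cP'$ is $(V'_{t/c})_{0<t<c}$. Apply Theorem 5.

(iii) We use the argument of Crandall and Tartar (1980). Let $\bar P$ have density equal to the maximum of the two densities. By rescaling, it has a layering, with tails $\bar\mu_t$. As in Step 6, (5) gives $\mu_t\le\bar\mu_t$ and $\mu'_t\le\bar\mu_t$. For $t\le1$, each difference has mass $\bar P(\mathbb R^p)-1=\frac12\|P-P'\|$. The triangle inequality gives the claim.

(iv) For almost every $s$, ${\rm MA}(V_s)$ is carried by the ball. By Theorem 1(v), $V_s$ then dominates the Green function of the ball. Both vanish on $\{T>s\}$, so ${\rm MA}(V_s)\ge1_{\{T>s\}}\omega\,dx$ by Theorem 1(vi). Integration in $s$ gives $f\ge T\omega$. $\square$

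Part (iv) gives a guarantee for the full rule. Suppose that the data lie in the unit ball and the outliers occupy a region where $f\le\epsilon$. For $t>\epsilon/c_p$, that region has $\mu_t$-measure zero. Under (6), the full rule with a polynomial kernel therefore removes all but $o_P(n)$ of these outliers within $tn/m$ rounds. In doing so it deletes at most a fraction $2^pt$ of the sample. The outliers may lie between clusters or inside holes of the normal data.

Conversely, part (ii) and the uniform example show that $T>0$ inside every ball on which $f$ is bounded away from zero. The depth regions can therefore be nonconvex and disconnected.

## 6 Conclusions

Every distribution with a density and a finite logarithmic moment decomposes, in an essentially unique way, into equilibrium measures of nested sets. In fixed dimension, weighted and pivoted trimming with a polynomial kernel compute this decomposition whenever $m\to\infty$ and $m/n\to0$. For compactly supported data, weighted trimming with a truncated Gaussian kernel and near-optimal weights has the same limiting survivors.

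The results are asymptotic, and no rate or explicit choice of $\gamma_k$ has been given. For the rule that deletes every boundary point, we have an upper bound on the survivors and a bound on the total number deleted. Its exact limit would require control of the boundary points with small weights, and remains open.

## A Determinant Analysis for the Gaussian Kernel

### A.1 The Gaussian features

For $\rho=1$, the kernel has features

$$\Phi_b(x)=e^{-\|x\|^2/2}\,x^b/\sqrt{b!},$$

indexed by multi-indices $b$. For nonnegative weights $\beta$, put $\Sigma(\beta)=\sum_x\beta_x\Phi(x)\Phi(x)'$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Sigma_k(\beta)$ be its block indexed by $|b|\le k$, and let $Z_k=\prod_{|b|\le k}1/b!$.

### A.2 The leverage inequality

**Lemma 11.** *Fix a compact set $K\subset\mathbb R^p$ and $\psi\in\mathcal C$. Uniformly over finite sets $S\subset K$ with $\Lambda(S)>-\infty$ and weights satisfying (18),*

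$$\sum_{x\in S}h_x\psi(x)\ge m\{\Lambda(S)-\delta_k(\psi)-o(1)\}.$$

**Proof:** We bound $J(\alpha)$ from both sides. Constants $C$ depend only on $K$, $\psi$ and $p$.

*Lower bound.* Let $\alpha^*$ be the optimal weights for the polynomial features. Centring changes $\Sigma(\alpha^*)$ by an operator of rank one, and ${\rm tr}\,\Sigma(\alpha^*)=1$. Interlacing therefore gives

$$J(\alpha^*)\ge\prod_{i=2}^m\lambda_i(\Sigma(\alpha^*))\ge\prod_{i=1}^m\lambda_i(\Sigma(\alpha^*))\ge\det\Sigma_k(\alpha^*)\ge Z_ke^{-Cm}\det M(\alpha^*).$$

By (18),

$$J(\alpha)\ge Z_k\,e^{2km\Lambda(S)-o(km)}. \tag{20}$$

*Upper bound.* Put $\beta_x=\alpha_xe^{-2k\psi(x)}$ and $\theta=1/k!$. Apply (9) to the $m$ features formed by the constant $1$ and the retained principal components. Their moment matrix under $\alpha$ has determinant $J(\alpha)$ and leverages $h_x$. We also use Fischer's inequality, which bounds the determinant of a positive semidefinite matrix by the product of the determinants of its diagonal blocks. Since $\sum\beta_x\le e^{Ck}$,

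$$\begin{aligned}
J(\alpha)e^{-2k\sum h_x\psi(x)}&\le e^{Ck}\prod_{i<m}\lambda_i(\Sigma(\beta))\\
&\le e^{Ck}\theta^{m-1}\det\{I+\Sigma(\beta)/\theta\}\\
&\le e^{Ck}\,k!\,\det\{\theta I+\Sigma_k(\beta)\}\prod_{|b|>k}\{1+k!\,\Sigma(\beta)_{bb}\}.
\end{aligned} \tag{21}$$

The factor $e^{Ck}k!$ is $e^{o(km)}$.

Let $i_0=\lceil k/\sqrt{\log k}\rceil$. If $|b|=k+i$, then $1/b!\le p^{|b|}/|b|!$ gives

$$k!\,\Sigma(\beta)_{bb}\le e^{Ck}(C/k)^i.$$

There are $o(m)$ indices with $1\le i\le i_0$, and each contributes a factor $e^{O(k)}$. The sum of these bounds over all indices with $i>i_0$ tends to zero. The last product in (21) is therefore $e^{o(km)}$.

It remains to bound

$$\det\{\theta I+\Sigma_k(\beta)\}=Z_k\det(G+\Delta),$$

where

$$G=\sum_x\beta_xe^{-\|x\|^2}\phi(x)\phi(x)',\qquad \Delta={\rm diag}(b!/k!)_{|b|\le k}.$$

Choose $z_1,\dots,z_m$ attaining at least half of the supremum in (2), and put

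$$F=\sum_{i=1}^me^{-2k\psi(z_i)}\phi(z_i)\phi(z_i)^*.$$

Then $\det F\le e^{2km\delta_k(\psi)}$. By Cramer's rule, each $e^{-k\psi(z)}\phi(z)$ is a linear combination of the vectors $e^{-k\psi(z_i)}\phi(z_i)$ with coefficients of modulus at most 2. Hence

$$e^{-2k\psi(z)}\phi(z)\phi(z)^*\preceq4mF\qquad\text{for all }z\in\mathbb C^p.$$

This gives $G\preceq4mF$. Averaging over the unit torus gives $I\preceq e^{Ck}F$.

The diagonal entries of $\Delta$ are at most 1. Those with $|b|\le k-i_0$ are at most $1/i_0!$, which is below $e^{-Ck}$ for large $k$. Thus $G+\Delta\preceq5mF+\Pi$, where $\Pi$ is a coordinate projection of rank $o(m)$. Since $\Pi\preceq e^{Ck}F$,

$$\det(G+\Delta)\le\det(5mF)\,(1+e^{Ck})^{{\rm rank}\,\Pi}\le e^{2km\delta_k(\psi)+o(km)}.$$

Substitute this into (21), compare with (20), and cancel $Z_k$. $\square$
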